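# Stability Uniformly in the Regularization Parameter for Estimating a Planar Diffusion Coefficient near a State with One Nondegenerate Critical Point

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the dependence of the solutions of the output least squares problem

$$(P)_z^\beta\qquad \text{minimize } J_z^\beta(a)=\|u(a)-z\|_{L^2}^2+\beta N(a)\quad\text{over } a\in Q_{ad}$$

on the observation $z\in L^2(\Omega)$ and the regularization parameter $\beta\in[0,1]$. Here $u(a)$ solves

$$-\operatorname{div}(a\nabla u)+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

in a bounded domain $\Omega\subset\mathbf R^n$, $n=2$ or $3$, with $c\ge0$ and $f\ne0$. Further,

$$Q_{ad}=\{a\in H^2:\ a\ge\nu,\ \|a\|_{H^2}\le\gamma\},\qquad N(a)=\|\nabla a\|_{L^2}^2+\|D^2a\|_{L^2}^2,$$

where $\min\nu>0$ and $\|\nu\|_{H^2}<\gamma$. The attainable set is $V=u(Q_{ad})$.

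Colonius and Kunisch [CK, Theorem 4.2] proved Hölder stability of the solutions with exponent $1/2$, provided that $\beta$ is small but exceeds a multiple of $\operatorname{dist}(z,V)^2$. Their constant diverges as $\beta\downarrow0$, and they obtain finiteness, not uniqueness, of the solutions. Our objective is to decide whether a lower bound on $\beta$ is needed.

In section 2 we reduce stability to the estimate of one trilinear term. An elementary bound for this term already gives uniqueness and Lipschitz stability under the condition of [CK], up to the value of a constant.

Sections 3 and 4 contain the main result. Let $n=2$ and let $\partial\Omega$, $c$, $f$ be smooth. Suppose that $a^0\in Q_{ad}$ lies strictly above $\nu$ and that $u(a^0)$ has only one critical point in $\bar\Omega$, which is nondegenerate. We show that there is a fixed $L^2$-ball around $u(a^0)$ on which $(P)_z^\beta$ is uniquely solvable for all small $\beta$, including $\beta=0$. On this ball the state is Lipschitz continuous in $z$ and the coefficient is Hölder continuous, with constants independent of $\beta$. At a non-attainable $z$ in the ball, even the Lipschitz constant for the coefficient in $H^2$ stays bounded as $\beta\downarrow0$. In the language of [F], $V$ has positive reach at $u(a^0)$.

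In section 5 we show that this fails for $n=3$. For a constant coefficient on the unit ball, uniqueness is lost at distance $O(\beta^{1/3})$ from $u(a^0)$.

Lipschitz stability of local solutions under second order conditions is well known [IK, BS], but it gives no uniformity in $\beta$. The closest results on unregularized problems with non-attainable data are those of Chavent and Kunisch. They use an $H^1$-observation, in one dimension [ChK1] and, with finite dimensional parameter sets or an adapted penalty, in two dimensions [ChK2, Ch]. The conditional stability estimates of [BCD, NGW] compare two attainable states and do not give uniqueness of a best fit. In [W] the lack of convexity is avoided by changing the estimator. We know of no earlier uniqueness result for $(P)_z^\beta$ in the plane on a ball that is independent of $\beta$.

Treating (1.1) as a transport equation goes back to Richter [Ri]. The adjoint transport equation and its solution along the gradient flow are studied in [NP, LCH], in the latter for smooth reference coefficients with the geometry assumed here. We need this construction for $H^2$-coefficients, whose flux need not be Lipschitz continuous. We also need a gain on small discs, of the kind familiar from local smoothing estimates.

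**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_j$, $(\cdot,\cdot)_j$ for those of $H^j(\Omega)$. The bilinear form of $N$ is $N(\cdot,\cdot)$. Constants implied by $\lesssim$ depend only on $\Omega,c,f,\nu,\gamma$ and, from section 3 on, $a^0$. We put $A(a)v=-\operatorname{div}(a\nabla v)+cv$ on $H^2\cap H^1_0$. For two coefficients $a,b$ we always write

$$u=u(a),\qquad h=b-a,\qquad w=u(b)-u(a).$$

"Solution" means global solution. Solutions exist because $Q_{ad}$ is weakly compact and $u(\cdot)$ is weak-to-strong continuous into $L^2$. Standard elliptic estimates [GT] and Stein's extension operator [S2] are used freely.

## 2. Stability under a Smallness Condition on the Residual

In this section $n=2$ or $3$, $c,f\in L^2$, and $\Omega$ has a $C^2$-boundary or is a parallelepiped. The operators $A(a):H^2\cap H_0^1\to L^2$ and their inverses are uniformly bounded on $Q_{ad}$ [CK, (4.5)]. We shall use

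$$\|\operatorname{div}(h\nabla v)\|\lesssim\|h\|_{W^{1,4}}\|v\|_2\lesssim\|h\|_2\|v\|_2 \tag{2.1}$$

and the identities

$$A(b)w=\operatorname{div}(h\nabla u),\qquad A(a)w=\operatorname{div}(h\nabla u)+\operatorname{div}(h\nabla w). \tag{2.2}$$

In each section the proofs follow the statements.

**Theorem 2.1** There is a constant $K$ with the following property. If $0<\beta\le1$ and a local solution $a$ of $(P)_z^\beta$ satisfies $K\|u(a)-z\|^2\le\beta$, then $a$ is the only solution. Moreover, for every $z'\in L^2$ and every solution $a'$ of $(P)_{z'}^\beta$,

$$\|u(a')-u(a)\|+\beta^{1/2}\|a'-a\|_2\lesssim\|z'-z\|.$$

**Remark 2.2** By [CK, Proposition 4.1], a solution satisfies $\|u(a)-z\|^2\le\operatorname{dist}(z,V)^2+o(\beta)$. So the hypothesis is that of [CK, Theorem 4.2], up to the value of $K$. Theorem 2.1 is elementary and rests on an estimate of tangential cone type, cf. [HNS].

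**Lemma 2.3** There is $\kappa_1>0$ with the following property. Let $a$ be a local solution of $(P)_z^\beta$, and put $\delta=\|u-z\|$ and $p=A(a)^{-1}(u-z)$. Then there is $\varepsilon\ge\beta$ such that, with

$$E=\|w\|^2+\varepsilon\|h\|_2^2,\qquad T=\int_\Omega h\,\nabla p\cdot\nabla w\qquad(b\in Q_{ad}), \tag{2.3}$$

the following hold.

(i) $J_z^\beta(b)-J_z^\beta(a)\ge2\kappa_1E-2T$.

(ii) $|T|\lesssim\delta\|w\|\|h\|_2$.

(iii) If $a>\nu$ on $\bar\Omega$, then $|\int\varphi\,a\nabla u\cdot\nabla p|\lesssim\varepsilon\|\varphi\|_2$ for all $\varphi\in H^2$.

(iv) If $|T|\le\kappa_1E/2$ for all $b\in Q_{ad}$, then $a$ is a solution, and every solution $b$ of any problem $(P)_{z'}^{\beta'}$ satisfies

$$E\lesssim\|w\|\|z'-z\|+|\beta'-\beta|\,\|h\|_2. \tag{2.4}$$

The next lemma is a variant of [BCD, Theorem 2.2].

**Lemma 2.4** Let $a,b\in Q_{ad}$ and $X=a\nabla u$. If $\omega\in H^2\cap H_0^1$ satisfies $X\cdot\nabla\omega-\omega\operatorname{div}X\ge1$, then $\|h\|^2\lesssim\|\omega\|_2\|w\|\|h\|_2$.

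**Proof of Lemma 2.3** The derivative of $u(\cdot)$ at $a$ is $h\mapsto A(a)^{-1}\operatorname{div}(h\nabla u)$. The point $a$ minimizes the linearized cost over $Q_{ad}$, and $\nu$ is a Slater point for the norm constraint. Hence there is $\lambda\ge0$, vanishing unless $\|a\|_2=\gamma$, such that

$$L(h):=-\int h\nabla u\cdot\nabla p+\beta N(a,h)+\lambda(a,h)_2\ge0\quad\text{whenever }a+h\ge\nu.$$

Put $\varepsilon=\beta+\lambda$. If $a>\nu$ on $\bar\Omega$, then $L=0$, and $h=a\varphi$ gives (iii). Assertion (ii) follows from $T=-(w,\operatorname{div}(h\nabla p))$ and (2.1).

By (2.2), $(u-z,w)=-\int h\nabla u\cdot\nabla p-T$. Therefore

$$J_z^\beta(b)-J_z^\beta(a)=\|w\|^2+\beta N(h)-2\lambda(a,h)_2+2L(h)-2T.$$

Since $\|b\|_2\le\gamma$, we have $-2\lambda(a,h)_2\ge\lambda\|h\|_2^2$. For (i) it remains to show $\|h\|_2^2\lesssim N(h)+\|w\|^2$.

Testing the first identity in (2.2) with $u$ gives $|\int h|\nabla u|^2|\lesssim\|w\|$. If $\bar h$ is the mean of $h$, then $\|h-\bar h\|_2\lesssim N(h)^{1/2}$. Also $\|\nabla u\|\gtrsim\|f\|_{H^{-1}}>0$. Thus $|\bar h|\lesssim N(h)^{1/2}+\|w\|$, as required.

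Under the hypothesis of (iv), part (i) gives $J_z^\beta(b)-J_z^\beta(a)\ge\kappa_1E$. If $J_{z'}^{\beta'}(b)\le J_{z'}^{\beta'}(a)$, it follows that

$$\kappa_1E\le2(w,z'-z)+(\beta-\beta')(N(b)-N(a)).$$

Since $|N(b)-N(a)|\le2\gamma\|h\|_2$, this is (2.4). □

**Proof of Theorem 2.1** By Lemma 2.3(ii), $|T|\lesssim\delta\varepsilon^{-1/2}E\le K^{-1/2}E$. For large $K$ we may apply (2.4) with $\beta'=\beta$. The choice $z'=z$ gives uniqueness. □

**Proof of Lemma 2.4** Put $g=h/a$ and test $A(b)w=\operatorname{div}(gX)$ with $g\omega$. Integration by parts gives

$$\tfrac12\int g^2(X\cdot\nabla\omega-\omega\operatorname{div}X)=-(w,A(b)(g\omega))\lesssim\|w\|\|g\|_2\|\omega\|_2.\qquad\square$$

## 3. Estimates for the Adjoint Transport Equation

In this section and the next, $n=2$, the boundary is of class $C^\infty$, and $c,f\in C^\infty(\bar\Omega)$. We fix $a^0\in Q_{ad}$ and assume:

**(H)** $a^0>\nu$ on $\bar\Omega$, and there are $x_0\in\Omega$ and $\kappa_0>0$ such that $|\nabla u(a^0)(x)|\ge\kappa_0|x-x_0|$ on $\bar\Omega$.

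The nonzero function $u(a^0)$ has an interior extremum, necessarily at $x_0$. Replacing $(f,z)$ by $(-f,-z)$ if needed, we take it to be a positive maximum. Let

$$Q_\eta=\{a\in H^2:\ \|a\|_2<\gamma+1,\ \|a-a^0\|_{L^\infty}<\eta\}.$$

**Lemma 3.1** There are $\eta,\kappa>0$ such that every $a\in Q_\eta$ satisfies $a>\nu$ on $\bar\Omega$, and $u=u(a)$ has exactly one critical point $x_a$, with $\operatorname{dist}(x_a,\partial\Omega)\ge\kappa$. With

$$X=a\nabla u,\qquad\sigma=\operatorname{div}X=cu-f,\qquad d(x)=|x-x_a|,$$

the following hold.

(i) $u\ge0$, the field $X$ points strictly inward on $\partial\Omega$, and $d\lesssim|X|\lesssim d$.

(ii) $\|X\|_2+\|\sigma\|_3+\int_\Omega(|D^2X|^2+|D^2\sigma|^2)/d\lesssim1$.

(iii) There is a symmetric matrix $M\le-2\kappa I$, $|M|\lesssim1$, such that

$$\int_{\Omega\cap\{d<R\}}|DX-M|^4\lesssim R^4\quad(R>0),\qquad|X(x)-M(x-x_a)|\lesssim d(x)^{3/2}.$$

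(iv) If also $a,b\in Q_{ad}$, then $\|h\|^2\lesssim\|w\|\|h\|_2$.

We fix this $\eta$. The following proposition turns Lemma 2.3(iii) into bounds on the adjoint state. The factor $\theta$ measures the time a trajectory of $X$ can spend in the disc $B$.

**Proposition 3.2** Let $a\in Q_\eta$ and $\varepsilon\ge0$. Let $p\in H^2\cap H_0^1$, extended by zero, satisfy

$$\Big|\int\varphi\,X\cdot\nabla p\Big|\le\varepsilon\|\varphi\|_2\quad\text{for all }\varphi\in H^2. \tag{3.1}$$

Then

$$|(p,\varphi)|\lesssim\varepsilon\|\varphi\|_2\quad\text{for all }\varphi\in H^2. \tag{3.2}$$

Suppose further that $\|p\|_2\le\varepsilon\Lambda^4$. Let $B=B(y,\rho)$ be a disc with $\Lambda^{-1}\le\rho\le1$, and put $\theta=\rho/(\rho+d(y))$. Then

$$|(p,\varphi)|\lesssim\theta^{1/2}\varepsilon\|\varphi\|_{H^2(B)}\quad\text{for }\varphi\in H_0^2(B), \tag{3.3}$$

$$|(p,\varphi)|\lesssim\theta^{1/2}\varepsilon\Lambda\|\varphi\|_{H^1(B)}\quad\text{for }\varphi\in H_0^1(B). \tag{3.4}$$

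**Proof of Lemma 3.1** Take $\eta<\min(a^0-\nu)$. For $a\in Q_\eta\cup Q_{ad}$ and $F\in H^1$, the function $v=A(a)^{-1}F$ satisfies

$$-\Delta v=(F-cv+\nabla a\cdot\nabla v)/a.$$

As $\nabla a$ is bounded in every $L^q$, $q<\infty$, we get first $v\in W^{2,4}$, then $\nabla v\in L^\infty$, and finally

$$\|A(a)^{-1}F\|_3\lesssim\|F\|_1. \tag{3.5}$$

So $u$ is bounded in $H^3$. By (2.2) and interpolation, $u\to u(a^0)$ in $C^1(\bar\Omega)$ as $\eta\to0$, uniformly on $Q_\eta$. Let $x_a$ be a maximum point of $u$. By (H), $x_a\to x_0$.

Since $H^3\subset C^{1,1/2}$, we have $|\nabla u|\lesssim d^{1/2}$. Differentiating the equation shows that $|\nabla\Delta u|\lesssim|D^2a||\nabla u|+F_1$, with $F_1$ bounded in $L^6$. Since $1/d$ is bounded in $L^{3/2}$, we obtain $\int|\nabla\Delta u|^2/d\lesssim1$.

The Riesz transforms are bounded on $L^2(\mathbf R^2,dx/|x|)$ [S1]. Apply this to $\zeta\nabla u$, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ near $x_0$. The result is $\int|D^3u|^2/d\lesssim1$. Together with

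$$|D^2X|\lesssim|D^2a|d^{1/2}+|\nabla a||D^2u|+|D^3u|$$

and the bound on $D^2\sigma$ in $L^6$, this proves (ii).

In particular $\|D^2X\|_{L^2(B(x_a,R))}\lesssim R^{1/2}$ for small $R$. By the Sobolev–Poincaré inequality and summation over dyadic radii, the means of $DX$ over $B(x_a,R)$ converge to a bounded matrix $M$, and the first estimate in (iii) holds. The second follows from Morrey's inequality, since $X(x_a)=0$.

Thus $M/a(x_a)$ is the Hessian of $u$ at $x_a$, so $M$ is symmetric and $M\le0$. For $a=a^0$ it is invertible by (H). The expansions

$$X(x_a+Rv)/R=Mv+O(R^{1/2}),\qquad|v|=1,$$

are uniform in $a$. Hence $M$ tends to the matrix belonging to $a^0$ as $\eta\to0$. This proves (iii).

It follows that $|X|\gtrsim d$ on a disc $\{d\le r_0\}$ of fixed radius. Outside this disc the same bound follows from (H) and the $C^1$-convergence. So $u$ has no other critical point, hence no interior minimum, and (i) follows.

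Finally, $\sigma(x_a)=\operatorname{tr}M\le-4\kappa$ and $\sigma$ is uniformly Lipschitz. After decreasing $r_0$, we have $\sigma\le-\kappa$ and $u\gtrsim1$ on $\{d\le r_0\}$. For $\omega=e^{Lu}-1$,

$$X\cdot\nabla\omega-\omega\sigma=Le^{Lu}a|\nabla u|^2-\omega\sigma.$$

For a large fixed $L$ this is at least $1$, both for $d\le r_0$ and for $d\ge r_0$. Lemma 2.4 gives (iv). □

**Proof of Proposition 3.2** Approximate $a$ in $H^2$ by smooth elements of $Q_\eta$. The corresponding fields and critical points converge, and (3.1) holds for them with constants tending to $\varepsilon$. We may therefore assume that $a$, and hence $X$, is smooth. By density we may also take $\varphi$ smooth.

(i) *Trajectories.* Let $\psi_s:\bar\Omega\to\bar\Omega$, $s\ge0$, be the flow of $X$. On a disc $\{d\le r_0\}$ of fixed radius, $X\cdot(x-x_a)\le-\kappa d^2$. Moreover $\frac{d}{ds}u(\psi_sx)\gtrsim d(\psi_sx)^2$, so this disc is reached in bounded time. Hence

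$$d(\psi_sx)\lesssim e^{-\kappa s}d(x). \tag{3.6}$$

If $\rho\le d(y)/2$, the oscillation of $u$ on $B(y,\rho)\cap\bar\Omega$ is $\lesssim\rho\,d(y)$. There $u$ increases along the flow at a rate $\gtrsim d(y)^2$. Therefore

$$|\{s\ge0:\psi_sx\in B(y,\rho)\}|\lesssim\rho/d(y). \tag{3.7}$$

For fixed $x$, define a measure $\mu$ by $\int v\,d\mu=\int_0^\infty d(\psi_sx)\,v(\psi_sx)\,ds$. Then $\mu(B(y,\rho))\lesssim\rho$ for every disc. For $\rho\le d(y)/2$ this follows from (3.7). Otherwise it follows from (3.6), applied from the time of first entry.

By [MZ], a measure on $\mathbf R^2$ with this growth satisfies $\int|v|\,d\mu\lesssim\|\nabla v\|_{L^1}$ for Lipschitz $v$ with compact support. By extension,

$$\int_0^\infty d(\psi_sx)\,|v(\psi_sx)|\,ds\lesssim\|v\|_{W^{1,1}(\Omega)}\quad\text{for Lipschitz }v. \tag{3.8}$$

Take $v=|DX-M|/(d+\tau)$ and let $\tau\downarrow0$. By Lemma 3.1(ii),(iii), both $\int|D^2X|/d$ and $\int|DX-M|/d^2$ are bounded. Thus

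$$\int_0^\infty|DX-M|(\psi_sx)\,ds\lesssim1. \tag{3.9}$$

(ii) *Decay in $H^2$.* By (3.9) and Gronwall's lemma, the propagator of the linearized flow from time $s'$ to $s\ge s'$ has norm $\lesssim e^{-2\kappa(s-s')}$. Also $|(D\psi_s)^{-1}|\lesssim1$ for $s\le1$. Put

$$j_s=\det D\psi_s=\exp\int_0^s\sigma\circ\psi_{s'}\,ds',\qquad F=|D^2X|+|D^2\sigma|,\qquad G_s=\int_0^sF\circ\psi_{s'}\,ds'.$$

Variation of constants gives

$$|D\psi_s|\lesssim e^{-2\kappa s},\qquad j_s\lesssim e^{-4\kappa s},\qquad|D^2\psi_s|\lesssim e^{-2\kappa s}G_s.$$

Consequently $|\nabla\log j_s|\lesssim1$ and $|D^2\log j_s|\lesssim G_s$.

Define $U_s\varphi=j_s\,\varphi\circ\psi_s$ and $v=\varphi^2+|\nabla\varphi|^2$. The chain rule and a change of variables yield

$$\|U_s\varphi\|_2^2\lesssim e^{-4\kappa s}\Big(\|\varphi\|_2^2+\int_\Omega j_s\,G_s^2\,v\circ\psi_s\Big).$$

Apply the Cauchy–Schwarz inequality to $G_s$, use $j_s(x)=j_{s'}(x)j_{s-s'}(\psi_{s'}x)$, and substitute $y=\psi_{s'}x$. This bounds the last integral by

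$$s\int_\Omega F(y)^2\int_0^sj_\tau(y)\,v(\psi_\tau y)\,d\tau\,dy.$$

Now $X(\psi_\tau y)=D\psi_\tau(y)X(y)$, and a $2\times2$ matrix has the same norm as its adjugate. Hence $j_\tau(y)\lesssim d(\psi_\tau y)/d(y)$. By (3.8) and Lemma 3.1(ii), the expression is $\lesssim s\|\varphi\|_2^2$. We conclude that

$$\|U_s\varphi\|_2\lesssim e^{-\kappa s}\|\varphi\|_2. \tag{3.10}$$

Since $\partial_sU_s\varphi=\operatorname{div}(XU_s\varphi)$ and $p\in H_0^1$,

$$\frac{d}{ds}(p,U_s\varphi)=-(X\cdot\nabla p,U_s\varphi),\qquad(p,\varphi)=\Big(X\cdot\nabla p,\int_0^\infty U_s\varphi\,ds\Big). \tag{3.11}$$

With (3.1) and (3.10) this proves (3.2).

(iii) *Localization.* Let $\varphi\in C_c^\infty(B')$, where $B'=B(y,2\rho)$, and let $0<\tau\le1$. We claim that

$$\Big\|\int_0^\infty U_s\varphi\,ds\Big\|_2\lesssim\theta^{1/2}\|\varphi\|_2,\qquad\Big\|\int_0^\tau(1-s/\tau)U_s\varphi\,ds\Big\|_2\lesssim(\theta\tau)^{1/2}\|\varphi\|_2. \tag{3.12}$$

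If $4\rho>d(y)$, then $\theta\ge1/5$ and (3.10) suffices. Otherwise, for each $x$, the integrands and their derivatives vanish outside a set of times of measure $\lesssim\theta$, by (3.7). The Cauchy–Schwarz inequality in $s$ and (3.10) then give (3.12). In particular (3.3) holds with $B'$ in place of $B$.

Let $p_s=p\circ\psi_s^{-1}$ on $\psi_s(\Omega)$, extended by zero, and let $\bar p_\tau=\tau^{-1}\int_0^\tau p_s\,ds\in H^1(\mathbf R^2)$. Since $(p,U_s\varphi)=(p_s,\varphi)$, the first identity in (3.11) gives

$$(p-\bar p_\tau,\varphi)=\Big(X\cdot\nabla p,\int_0^\tau(1-s/\tau)U_s\varphi\,ds\Big).$$

Therefore

$$|(p-\bar p_\tau,\varphi)|\lesssim(\theta\tau)^{1/2}\varepsilon\|\varphi\|_2. \tag{3.13}$$

Taking $\varphi=p$ in (3.2) gives $\|p\|\lesssim\varepsilon\Lambda^2$, so $\|\nabla p\|\lesssim\varepsilon\Lambda^3$ by interpolation. Thus

$$\|\nabla\bar p_\tau\|_{L^2(B')}^2\lesssim\frac1\tau\int_\Omega|\nabla p(x)|^2\,|\{s\le1:\psi_sx\in B'\}|\,dx\lesssim\frac\theta\tau\,\varepsilon^2\Lambda^6. \tag{3.14}$$

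(iv) *Proof of (3.4).* Let $\varphi\in H_0^1(B)$ have $H^1$-norm one. Let $\varphi_i$ be its convolution with a radial mollifier of radius $\Lambda_i^{-1}$, where $\Lambda_i=2^i\Lambda$ and $i\ge0$. Then $\varphi_i\in C_c^\infty(B')$ and $\|\varphi_i\|_2\lesssim\Lambda_i$. By step (iii), $|(p,\varphi_0)|\lesssim\theta^{1/2}\varepsilon\Lambda$.

The difference of two consecutive mollifiers is radial with mean zero. It therefore equals $\Delta n_i$, with $n_i$ supported in the disc of radius $\Lambda_i^{-1}$ and $\|n_i\|_{L^1}\lesssim\Lambda_i^{-2}$. Hence

$$(\bar p_\tau,\varphi_{i+1}-\varphi_i)=-\int\nabla\bar p_\tau\cdot(n_i*\nabla\varphi).$$

By (3.13) and (3.14),

$$|(p,\varphi_{i+1}-\varphi_i)|\lesssim\theta^{1/2}\varepsilon\big(\tau^{1/2}\Lambda_i+\tau^{-1/2}\Lambda^3\Lambda_i^{-2}\big).$$

For $\tau=2^{-3i}$ the right side is $2\theta^{1/2}\varepsilon\Lambda2^{-i/2}$. Summation over $i$ ends the proof. □

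## 4. Stability Uniformly in the Regularization Parameter

For $z\in L^2$ put

$$\varepsilon_*(z)=\sup\Big\{\frac{\operatorname{dist}(z,V)^3}{(1+\|\tilde z\|_2)^2}:\ \tilde z\in H^2\cap H_0^1,\ \|\tilde z-z\|\le\tfrac12\operatorname{dist}(z,V)\Big\}.$$

This number is positive exactly when $z\notin V$.

**Theorem 4.1** Let $n=2$, let $\partial\Omega$, $c$, $f$ be smooth, and let $a^0\in Q_{ad}$ satisfy (H). There exist $R,\bar\beta,C>0$ such that the following hold for all $\beta\in[0,\bar\beta]$ and all $z$ with $\|z-u(a^0)\|\le R$.

(i) $(P)_z^\beta$ has exactly one solution $a_z^\beta$. No other local solution $a$ satisfies $\|u(a)-z\|\le2R$.

(ii) Let $z'\in L^2$ and $\beta'\in[0,1]$ be arbitrary, and let $a'$ be any solution of $(P)_{z'}^{\beta'}$. With $\xi=\|z'-z\|+|\beta'-\beta|^{1/2}$,

$$\|u(a')-u(a_z^\beta)\|\le C\xi,\qquad\|a'-a_z^\beta\|\le C\xi^{1/2},\qquad\|a'-a_z^\beta\|_{L^\infty}\le C\xi^{1/4}.$$

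(iii) If $\hat\varepsilon=\beta+\varepsilon_*(z)>0$, then also

$$\|a'-a_z^\beta\|_2\le C\big(\hat\varepsilon^{-1/2}\|z'-z\|+\hat\varepsilon^{-1}|\beta'-\beta|\big).$$

Taking $\beta=0$ in (iii) gives:

**Corollary 4.2** Under the assumptions of Theorem 4.1, let $\|z-u(a^0)\|\le R$ and $z\notin V$. Then there is $C(z)$ such that every solution $a'$ of any problem $(P)_{z'}^{\beta'}$ satisfies

$$\|a'-a_z^0\|_2\le C(z)\,(\|z'-z\|+\beta').$$

Thus no coupling of $\beta'$ to the observation error is needed, and a small modelling error improves the stability.

**Remark 4.3** Let $c=0$ and $a^0>\nu$. Condition (H) holds on a disc whenever $a^0$ and $f>0$ are radial, by integration of (1.1). It holds on every smooth convex domain with positively curved boundary when $a^0$ and $f>0$ are constant [CC]. By Lemma 3.1 it persists under $L^\infty$-small perturbations of $a^0$ within $Q_{ad}$. We make no claim when $u(a^0)$ has further critical points or $a^0$ touches $\nu$.

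**Remark 4.4** The exponents $1/2$ and $1/4$ in (ii) cannot be increased. On the unit disc take $c=0$, $f=2$, $\nu=1/2$, $a^0=1$ and $\gamma>\|1\|_2$. Let $h=\ell\Phi(x/\ell)$, with a fixed small radial bump $\Phi$. Then $(1+h)\nabla u(1+h)=-x$, so $w$ is $O(\ell^3)$ and is supported where $|x|\lesssim\ell$. Hence $\|w\|\lesssim\ell^4$, while $\|h\|$ is of order $\ell^2$ and $\|h\|_{L^\infty}$ of order $\ell$. Now take $z=u(1)$, $z'=u(1+h)$ and $\beta=\beta'=0$.

The theorem rests on the following replacement for Lemma 2.3(ii), in which no negative power of $\varepsilon$ occurs.

**Proposition 4.5** There is $\varepsilon_0\in(0,1]$ with the following property. Let $a\in Q_\eta\cap Q_{ad}$, $b\in Q_{ad}$ and $0<\varepsilon\le\varepsilon_0$. If $p\in H^2\cap H_0^1$ satisfies (3.1) and $\|p\|_2\le\delta$, then the quantities (2.3) satisfy

$$|T|\lesssim(\delta^{1/4}+\varepsilon^{1/24})\,E.$$

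**Proof of Proposition 4.5** Put $t=\varepsilon^{1/2}$, $\ell=t^{1/4}$ and $H=(E/\varepsilon)^{1/2}$. Then $\|w\|\le tH$ and $\|h\|_2\le H$. Let $g=h/a$ and $k=h/b$. By Lemma 3.1(iv) and interpolation, each $v\in\{h,g,k\}$ satisfies

$$\|v\|\lesssim\ell^2H,\qquad\|v\|_1\lesssim\ell H,\qquad\|v\|_{W^{1,4}}\lesssim\ell^{1/2}H,\qquad\|v\|_2\lesssim H. \tag{4.1}$$

From (2.1), (2.2) and (3.5) we get $\|w\|_2\lesssim\ell^{1/2}H$ and $\|w\|_3\lesssim H$.

(i) *Reduction to one term.* Let $\Gamma=g-\log(1+g)$. Since $k=g/(1+g)$,

$$k\operatorname{div}(gX)=\operatorname{div}(\Gamma X)+(kg-\Gamma)\sigma.$$

Testing $A(b)w=\operatorname{div}(gX)$ with $kp$ therefore gives

$$T=-\int\Gamma\,X\cdot\nabla p+\big(p,(kg-\Gamma)\sigma-cwk\big)-T_0,\qquad T_0=\int p\,b\,\nabla k\cdot\nabla w.$$

The function $1+g=b/a$ is bounded above and away from zero. Both $\Gamma$ and $kg$ are smooth functions of $g$ vanishing to second order at $g=0$. Hence

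$$\|\Gamma\|_2+\|kg\|_2+\|wk\|_2\lesssim\ell^{1/2}H^2.$$

By (3.1) and (3.2),

$$|T+T_0|\lesssim\varepsilon\ell^{1/2}H^2=\varepsilon^{1/16}E. \tag{4.2}$$

(ii) *A covering.* Extend $b,k,w$ to $\mathbf R^2$ by Stein's operator, which preserves all the bounds above. Define

$$r=d+\ell,\qquad\rho=\tfrac1{10}(t/r)^{1/3}.$$

Then $\rho\le\ell/10\le r/10$ and $|\nabla\rho|\le1/30$.

Choose a maximal family of points $y_i\in\bar\Omega$ for which the discs $B(y_i,\rho(y_i)/10)$ are disjoint. Write $\rho_i=\rho(y_i)$, $r_i=r(y_i)$ and $B_i=B(y_i,\rho_i)$. The discs $\frac12B_i$ cover $\bar\Omega$, and the discs $2B_i$ have bounded overlap. On $2B_i$ the function $r$ is comparable to $r_i$. There are $\chi_i\in C_c^\infty(B_i)$ with $\sum\chi_i=1$ on $\bar\Omega$ and $|D^j\chi_i|\lesssim\rho_i^{-j}$. We note that

$$\rho_i^3r_i=10^{-3}t,\qquad\rho_i\gtrsim t^{1/3},\qquad\theta_i:=\frac{\rho_i}{\rho_i+d(y_i)}\lesssim\frac{\rho_i}{r_i}. \tag{4.3}$$

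For the last inequality, observe that $\rho_i\gtrsim\ell$ when $d(y_i)\le\ell$.

(iii) *A weighted estimate for $w$.* Put

$$S_i=\sum_{j=0}^3\rho_i^{j-3}\|D^jw\|_{L^2(B_i)},\qquad S^2=\sum_i(S_i/r_i)^2.$$

We claim that $S\lesssim H$ if $\varepsilon_0$ is small.

The scaled interior estimate for the Laplacian gives

$$S_i\lesssim\rho_i^{-3}\|w\|_{L^2(2B_i)}+\|\nabla\Delta w\|_{L^2(2B_i)}.$$

Here the norm of $\Delta w$ has been removed by Poincaré's inequality, since its mean against a bump function is controlled by $w$. As $r\gtrsim1$ outside $\Omega$, (4.3) yields

$$S\lesssim H+\|r^{-1}\nabla\Delta w\|. \tag{4.4}$$

In $\Omega$ we have $-\Delta w=(F+\nabla b\cdot\nabla w-cw)/b$ with $F=X\cdot\nabla g+\sigma g$. Therefore

$$|\nabla\Delta w|\lesssim|\nabla F|+|\nabla b||F|+(1+|\nabla b|^2+|D^2b|)(|w|+|\nabla w|)+|\nabla b||D^2w|.$$

Lemma 3.1(iii) and dyadic summation give $\|(1+|DX|)/r\|_{L^4}\lesssim\ell^{-1/2}$. With $|X|\lesssim r$ and (4.1),

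$$\|\nabla F/r\|+\|F/r\|_{L^4}\lesssim\|g\|_2+\ell^{-1/2}\|g\|_{W^{1,4}}\lesssim H.$$

The scaled Sobolev inequalities on $B_i$, together with $\rho_i\le\ell$, give

$$\|w/r\|_{L^\infty}+\|\nabla w/r\|_{L^\infty}+\|D^2w/r\|_{L^4}\lesssim\ell^{1/2}S.$$

Since $b$ is bounded in $H^2\subset W^{1,4}$, (4.4) becomes $S\lesssim H+\ell^{1/2}S$. As $S$ is finite, the claim follows.

(iv) *Estimate of $T_0$.* The fields $Y_i=\chi_i\,b\nabla w$ belong to $H_0^2(B_i)$, and $\|Y_i\|_{H^2}\lesssim S_i$ because $H^2(\mathbf R^2)$ is an algebra. By scaling,

$$\|Y_i\|_{L^\infty}\lesssim\rho_iS_i,\qquad\|\nabla Y_i\|_{L^4}\lesssim\rho_i^{1/2}S_i.$$

Let $m_i$ be the mean of $\nabla k$ over $B_i$. The Sobolev–Poincaré inequality gives $\|\nabla k-m_i\|_{L^4(B_i)}\lesssim\rho_i^{1/2}\|D^2k\|_{L^2(B_i)}$. Hence

$$\|(\nabla k-m_i)\cdot Y_i\|_{H^1}\lesssim\rho_iS_i\|D^2k\|_{L^2(B_i)},\qquad\|m_i\cdot Y_i\|_{H^2}\lesssim\rho_i^{-1}S_i\|\nabla k\|_{L^2(B_i)}.$$

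Choose $\Lambda=\max\{(\delta/\varepsilon)^{1/4},\max_i\rho_i^{-1}\}$. In

$$T_0=\sum_i\big(p,(\nabla k-m_i)\cdot Y_i\big)+\sum_i(p,m_i\cdot Y_i)$$

we apply (3.4) to the first sum and (3.3) to the second. By (4.3), the Cauchy–Schwarz inequality and (4.1),

$$\begin{aligned}|T_0|&\lesssim\varepsilon\sum_i\frac{S_i}{r_i}\Big(\Lambda(\rho_i^3r_i)^{1/2}\|D^2k\|_{L^2(B_i)}+(r_i/\rho_i)^{1/2}\|\nabla k\|_{L^2(B_i)}\Big)\\&\lesssim\varepsilon SH\big(\Lambda t^{1/2}+t^{-1/6}\ell\big).\end{aligned}$$

Finally $\Lambda t^{1/2}\lesssim\delta^{1/4}+t^{1/6}$ and $t^{-1/6}\ell=\varepsilon^{1/24}$. Together with $S\lesssim H$ and (4.2), this proves the proposition. □

**Proof of Theorem 4.1** Let $R$ be small and $\bar\beta=\min\{1,R^2/\gamma^2\}$. Comparison with $a^0$ shows that every solution has residual at most $2R$.

Let $a$ be any local solution with $\delta=\|u(a)-z\|\le2R$. Then $\|u(a)-u(a^0)\|\le3R$. We use Lemma 3.1(iv) at $a^0$ and Agmon's inequality

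$$\|v\|_{L^\infty}^2\lesssim\|v\|\|v\|_2. \tag{4.5}$$

They show that $a\in Q_\eta$ if $R$ is small. In particular $a>\nu$ on $\bar\Omega$.

Take $p$ and $\varepsilon$ from Lemma 2.3. By part (iii) of that lemma, a fixed multiple of $p$ satisfies (3.1) and has $H^2$-norm at most $\delta$. Assume $2R\le\varepsilon_0$ and distinguish three cases.

- If $\varepsilon=0$, then $p=0$ by (3.2), so $T=0$.
- If $0<\varepsilon\le\delta$, Proposition 4.5 gives $|T|\lesssim\delta^{1/24}E$.
- If $\varepsilon>\delta$, Lemma 2.3(ii) gives $|T|\lesssim\delta^{1/2}E$.

So for small $R$ we have $|T|\le\kappa_1E/2$ for all $b\in Q_{ad}$. By Lemma 2.3(iv), $a$ is a solution and (2.4) holds.

As $\|h\|_2\le2\gamma$, (2.4) implies $\|w\|\lesssim\xi$. Lemma 3.1(iv) and (4.5) give the other two estimates in (ii). The case $\xi=0$ gives (i).

For $\varepsilon>0$, (2.4) also yields

$$\varepsilon^{1/2}\|h\|_2\le E^{1/2}\lesssim\|z'-z\|+\varepsilon^{-1/2}|\beta'-\beta|.$$

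Since $\varepsilon\ge\beta$, assertion (iii) follows once we show $\varepsilon\gtrsim\varepsilon_*(z)$.

Let $z\notin V$ and let $\tilde z$ be as in the definition of $\varepsilon_*(z)$. Then $\|\tilde z-z\|\le\delta/2$. By (3.2), $\|p\|^2\lesssim\varepsilon\delta$. Hence

$$\tfrac12\delta^2\le(u-z,u-\tilde z)=(p,A(a)(u-\tilde z))\lesssim(\varepsilon\delta)^{1/2}(1+\|\tilde z\|_2).$$

Thus $\varepsilon\gtrsim\delta^3(1+\|\tilde z\|_2)^{-2}$, and $\delta\ge\operatorname{dist}(z,V)$. □

## 5. Nonuniqueness in Dimension Three

Let $\Omega$ be the unit ball of $\mathbf R^3$, and take $c=0$, $f=3$, $\nu=1/2$, $a^0=1$ and $\gamma>\|1\|_2$. Then $u^0=u(a^0)=(1-|x|^2)/2$, so (H) holds.

**Theorem 5.1** For these data there are $C,\rho_0>0$ with the following property. For every $\rho\in(0,\rho_0]$ and every $\beta\in[0,\rho^6]$ there is $z$ with $\|z-u^0\|\le C\rho^2$ such that $(P)_z^\beta$ has two solutions with different states.

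**Remark 5.2** In this example Theorem 2.1 gives uniqueness for $\|z-u^0\|^2\le\beta/K$. The radius of uniqueness therefore lies between constant multiples of $\beta^{1/2}$ and $\beta^{1/3}$. We do not determine its exact order.

The following lemma is related to Federer's characterization of the reach [F, Theorem 4.18].

**Lemma 5.3** Let $a_\pm\in Q_{ad}$ and $v=\frac12(u(a_+)+u(a_-))$. Suppose that, for each $z$ with $\|z-u^0\|\le R$, all solutions of $(P)_z^\beta$ have the same state. Then

$$4R\operatorname{dist}(v,V)\le J_{u^0}^\beta(a_+)+J_{u^0}^\beta(a_-).$$

**Proof of Lemma 5.3** Put

$$\Phi(z)=\min_{a\in Q_{ad}}\big\{J_{u^0}^\beta(a)+2(v-u(a),z-u^0)\big\}.$$

The minimizers are the solutions of $(P)_z^\beta$. Averaging over $a_\pm$ gives $2\Phi\le J_{u^0}^\beta(a_+)+J_{u^0}^\beta(a_-)$. Since $\Phi$ is concave and continuous, it attains its maximum over the closed ball at some $z^*$. Let $u^*$ be the optimal state there.

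For $z$ in the ball and $0<s<1$, let $u_s$ be the optimal state at $z^*+s(z-z^*)$. Then

$$0\ge\Phi(z^*+s(z-z^*))-\Phi(z^*)\ge2s(v-u_s,z-z^*).$$

By weak compactness of $Q_{ad}$ and uniqueness of $u^*$, we have $u_s\to u^*$ as $s\downarrow0$. So $z^*$ maximizes $(v-u^*,\cdot)$ over the ball. Consequently

$$\Phi(z^*)\ge2(v-u^*,z^*-u^0)=2R\|v-u^*\|\ge2R\operatorname{dist}(v,V).\qquad\square$$

**Proof of Theorem 5.1** Write $x=(x',x_3)$, and let $\nabla'$, $\Delta'$ act on $x'$.

(i) *Choice of profiles.* For $\Psi\in C_c^\infty(\mathbf R^3)$ and $\Theta\in C_c^\infty(\mathbf R^2)$ put $P=\Delta'\Theta$ and

$$I=\int_{\mathbf R^3}\Delta\Psi\;\nabla'P\cdot\nabla'\partial_3\Psi\,dy.$$

We claim that one can make $\|\Psi\|_{H^4}$ as small and $\|\Theta\|_{L^2}$ as large as desired, with $I=-\|\Theta\|_{L^2}^2$.

Take $\Psi=\alpha(y_3)F(y')+\alpha'(y_3)G(y')$, where all factors are smooth and compactly supported. Let $F=y_1$ on the unit disc, and let $G$ be supported in that disc with $\|G\|_{H^4}\le1$. Choose $\alpha\ne0$ so small that $\|\Psi\|_{H^4}$ is as required for all such $G$.

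With $m_1=\int(\alpha')^2$ and $m_2=\int(\alpha'')^2$, integration in $y_3$ gives

$$\int\Delta\Psi\,\nabla'\partial_3\Psi\,dy_3=m_1(\Delta'G\,\nabla'F-\Delta'F\,\nabla'G)+m_2(F\nabla'G-G\nabla'F).$$

The divergence of this field is $m_1\partial_1\Delta'G+m_2y_1\Delta'G$. Hence $I=-\|\Theta\|_{L^2}^2$ for

$$\Theta=\Delta'(m_1\partial_1\Delta'G+m_2y_1\Delta'G).$$

The leading term of $\Theta$ has order five in $G$, so $\|\Theta\|_{L^2}$ is unbounded on the admissible $G$. This proves the claim. The profiles are fixed before $\rho\to0$, and the $O$-terms below may depend on them.

(ii) *A test function.* Fix $\chi\in C_c^\infty(\frac14,\frac34)$ equal to $1$ near $\frac12$, and put

$$p(x)=\chi(x_3)\,P\big(x'/(2\rho x_3)\big).$$

For small $\rho$ we have $p\in C_c^\infty(\Omega)$, $|D^jp|=O(\rho^{-j})$ and $\|\Delta p\|=O(\rho^{-1})$. Since $x'/x_3$ is constant along rays,

$$x\cdot\nabla p=4\rho^2x_3^3\,\chi'(x_3)\,\Delta'\big[\Theta(x'/(2\rho x_3))\big].$$

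Two integrations by parts give

$$\Big|\int k\,x\cdot\nabla p\Big|\le C_0\rho^3\|\Theta\|_{L^2}\|k\|_2, \tag{5.1}$$

where $C_0$ depends only on $\chi$. We choose the profiles so that $\|\Theta\|_{L^2}>4\gamma C_0$.

For $1+k\in Q_{ad}$ and $w_k=u(1+k)-u^0$, (2.2) gives

$$(-\Delta p,w_k)=\int k\,x\cdot\nabla p-\int k\,\nabla p\cdot\nabla w_k. \tag{5.2}$$

(iii) *Two coefficients.* With $x_*=(0,0,\frac12)$ and $y=(x-x_*)/\rho$, define

$$h(x)=\rho^{1/2}(\Delta\Psi)(y),\qquad W(x)=\tfrac12\rho^{3/2}(\partial_3\Psi)(y).$$

Then $\|h\|_2\lesssim\|\Psi\|_{H^4}$, so $a_\pm=1\pm h\in Q_{ad}$ if $\|\Psi\|_{H^4}$ and $\rho$ are small. Further,

$$\|h\|_{L^\infty}=O(\rho^{1/2}),\qquad\|h\|=O(\rho^2),\qquad\|W\|=O(\rho^3),\qquad\|\nabla w_{\pm h}\|=O(\rho^2).$$

Since $\Delta W=\operatorname{div}(hx_*)$,

$$-\Delta(w_{\pm h}\mp W)=\pm\operatorname{div}Y_\pm,\qquad Y_\pm=h\,\big(\nabla w_{\pm h}-(x-x_*)\big).$$

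Here $\|Y_\pm\|=O(\rho^{5/2})$. The support has volume $O(\rho^3)$, so $\|Y_\pm\|_{L^{6/5}}=O(\rho^{7/2})$. The energy estimate and duality with $H^2\subset W^{1,6}$ give

$$\|\nabla(w_{\pm h}\mp W)\|=O(\rho^{5/2}),\qquad\|w_{\pm h}\mp W\|=O(\rho^{7/2}).$$

For $v=\frac12(u(a_+)+u(a_-))$ and $\beta\le\rho^6$ it follows that

$$\|v-u^0\|=O(\rho^{7/2}),\qquad J_{u^0}^\beta(a_\pm)=O(\rho^6). \tag{5.3}$$

On the support of $h$ we have $\nabla p=\rho^{-1}(\nabla'P(y'),0)+O(1)$. Averaging (5.2) over $k=\pm h$ therefore yields

$$(-\Delta p,v-u^0)=-\int h\nabla p\cdot\nabla W+O(\rho^{7/2})=\tfrac12\rho^3\|\Theta\|_{L^2}^2+O(\rho^{7/2}). \tag{5.4}$$

(iv) *Distance of the midpoint from $V$.* Let $u(1+k)$ be a point of $V$ nearest to $v$. By (5.3), $\|w_k\|=O(\rho^{7/2})$.

Lemma 2.4 applies at $a=1$ with $\omega=u^0$, because $|x|^2+3u^0\ge1$. It gives $\|k\|=O(\rho^{7/4})$, and hence $\|\nabla k\|=O(\rho^{7/8})$. Thus

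$$\Big|\int k\nabla p\cdot\nabla w_k\Big|\le\|w_k\|\,\|k\Delta p+\nabla k\cdot\nabla p\|=O(\rho^{13/4}).$$

Combining this with (5.1), (5.2), (5.4) and $\|k\|_2\le2\gamma$, we find

$$(-\Delta p,v-u(1+k))\ge\rho^3\|\Theta\|_{L^2}\big(\tfrac12\|\Theta\|_{L^2}-2\gamma C_0\big)-O(\rho^{13/4}).$$

Since $\|\Delta p\|=O(\rho^{-1})$, there is $c_1>0$ such that $\operatorname{dist}(v,V)\ge c_1\rho^4$ for small $\rho$. By (5.3), the conclusion of Lemma 5.3 fails for $R=C\rho^2$ with $C$ large. Hence its hypothesis fails too, which is the assertion. □
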